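\documentclass[12pt,reqno]{article}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Upper tail bounds for the smallest singular value of randomly signed matrices with a fixed dense or nearly regular support}
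\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be obtained from an $n\times n$ matrix $Q$ with entries in $\{0,1\}$ by attaching independent random signs to its entries. Shi, Song, Yu, and Yu considered a uniformly random $Q$ with $d=pn$ ones in each row, for fixed $p\in(0,1/2]$. They showed that the smallest singular value $s_n(A)$ exceeds $t\sqrt d/n$ with probability at most $C_p(t^{-1/2}+d^{-1/2})$. We prove that the tail is subgaussian and that the support need not be random: for every $Q$ with at least $pn^2$ ones,
\[
\PP\big(s_n(A)>t/\sqrt n\big)\le 2\exp(-c_pt^2),\qquad t>0.
\]
We also treat sparse supports. If all row and column sums of $Q$ lie in $[\kappa d,d]$ and $d\ge n^{2/3}\log^{4/3}n$, then
\[
\PP\big(s_n(A)>t\sqrt d/n\big)\le 2\exp\big(-c_\kappa(t+t^2d/n)\big),\qquad t>0.
\]
No expansion or connectivity of $Q$ is assumed. For large $n$ and $1\le t\le c(n/d)\sqrt{\log d}$, block diagonal supports attain the second bound up to the constant in the exponent.
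\end{abstract}

\section{Introduction}\label{sec:intro}

For a real $n\times n$ matrix $A$ with singular values $s_1(A)\ge\dots\ge s_n(A)$, one has
\[
s_n(A)=\min_{\|x\|_2=1}\|Ax\|_2 .
\]
An upper bound on $s_n(A)$ is therefore a lower bound on $\|A^{-1}\|$, and it limits how well conditioned $A$ can be.

For matrices with i.i.d.\ centered entries of unit variance, the relevant scale is $n^{-1/2}$. The Gaussian case is due to Edelman \cite{Edelman} and Szarek \cite{Szarek}. For subgaussian entries, Rudelson and Vershynin proved the lower bound in \cite{RVlower} and the upper bound in \cite{RVupper}. Their estimate for $\PP(s_n(A)>t/\sqrt n)$ decays polynomially in $t$. It was improved to $e^{-ct}$ by Nguyen and Vu \cite{NV}, and to $2e^{-ct^2}$ by Litvak, Tikhomirov, and Tomczak-Jaegermann \cite{LTT}. See \cite{Tatarko,Wei,PF} for weaker moment assumptions and for intermediate singular values.

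This paper concerns the Hadamard product
\[
A=Q\circ\Xi ,
\]
where the \emph{support} $Q$ has entries in $\{0,1\}$ and $\Xi$ is an independent matrix of i.i.d.\ Rademacher signs. Two random choices of $Q$ have received particular attention. If the rows of $Q$ are independent and uniform among the vectors with $d$ ones, then $A$ is the signed random combinatorial matrix $M_n$. If $Q$ is uniform among the matrices with $d$ ones in each row and each column, then $A$ is Cook's signed regular matrix \cite{CookRegular}. For dense versions of these models, lower bounds of order $n^{-1/2}$ were proved by K.~Yu \cite{Yu} and by Liang, Shi, K.~Yu, and T.~Yu \cite{LSYY}, respectively. In the other direction, Shi, Song, K.~Yu, and T.~Yu \cite{SSYY} proved that, for $d=pn$ with $p\in(0,1/2]$ fixed,
\begin{equation}\label{eq:source}
\PP\left(s_n(M_n)>\frac{\sqrt d}{\varepsilon^2n}\right)\le C_p\left(\varepsilon+\frac1{\sqrt d}\right),\qquad \varepsilon>0 .
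\end{equation}
Li, Litvak, and T.~Yu \cite{LLY} had obtained the same estimate for the unsigned model.

The proof of \eqref{eq:source} uses the randomness of the support, through the isotropy of the rows and through invertibility and anti-concentration estimates. For a deterministic support these tools are not available in general. The matrix may be singular for every choice of signs, and lower bounds on $s_n$ need structural assumptions such as those in \cite{RZ,CookStructured}. Our first result shows that the upper bound needs only density. It also replaces the right-hand side of \eqref{eq:source} by a subgaussian tail with no additive term.

\begin{theorem}\label{thm:dense}
For every $p\in(0,1]$ there is $c_p>0$ such that the following holds. If $Q\in\{0,1\}^{n\times n}$ is any deterministic matrix with at least $pn^2$ ones, then
\[
\PP\left(s_n(Q\circ\Xi)>\frac t{\sqrt n}\right)\le 2\exp(-c_pt^2),\qquad t>0.
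\]
In particular, if $d=pn$, then
\[
\PP\left(s_n(M_n)>\frac{\sqrt d}{\varepsilon^2n}\right)\le 2\exp\left(-\frac{pc_p}{\varepsilon^4}\right),\qquad\varepsilon>0 .
\]
\end{theorem}

Our second result gives the scale $\sqrt d/n$ for supports of polynomially small density, with constants that do not depend on $d/n$.

\begin{theorem}\label{thm:sparse}
For every $\kappa\in(0,1]$ there are $C,c>0$ such that the following holds. Let $n\ge2$ and $1\le d\le n$, and let $Q\in\{0,1\}^{n\times n}$ be any deterministic matrix whose row and column sums all lie in $[\kappa d,d]$. If $d\ge n^{2/3}\log^{4/3}n$, then for every $t>0$,
\begin{equation}\label{eq:main}
\PP\left(s_n(Q\circ\Xi)>\frac{t\sqrt d}{n}\right)\le 2\exp\left(-c\Big(t+\frac{t^2d}{n}\Big)\right).
\end{equation}
For smaller $d$, the estimate \eqref{eq:main} holds for all $t\ge Cnd^{-3/2}\log^2n$.
\end{theorem}

\begin{remark}[Models covered]
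Let $d\ge n^{2/3}\log^{4/3}n$. Theorem \ref{thm:sparse} applies, with an absolute constant $c$, to the random signing of every $d$-regular digraph, and so to periodic band matrices. By conditioning on the support, it applies to Cook's signed regular matrix. Together with \cite[Theorem 1.2]{LSYY}, this shows that the smallest singular value of that model has order $n^{-1/2}$ when $\min(d,n-d)$ is proportional to $n$. The column sums of the support of $M_n$ lie in $[d/2,2d]$ with probability at least $1-2ne^{-d/8}$, by Chernoff's inequality. Hence \eqref{eq:main} also holds for $M_n$, with the extra term $2ne^{-d/8}$.
\end{remark}

\begin{remark}[Sharpness]
Let $n$ be large, let $d\ge n^{2/3}$ divide $n$, and let $Q$ be block diagonal with $d\times d$ blocks of ones. Put $\tau=td/n$ and let $\Xi_d$ be a $d\times d$ Rademacher matrix. The probability in \eqref{eq:main} equals $F(\tau)^{n/d}$, where $F(\tau)=\PP(s_d(\Xi_d)>\tau/\sqrt d)$. We have $F(\tau)\ge1-C\tau-e^{-cd}$ by \cite{RVlower}, and $F(\tau)=e^{-\tau-\tau^2/2}+O(d^{-c})$ by \cite{TV}. Consequently,
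\[
F(\tau)^{n/d}\ge\exp\big(-C(t+t^2d/n)\big)\qquad\text{for }1\le t\le c(n/d)\sqrt{\log d}.
\]
Thus the change from exponential to Gaussian decay at $t\approx n/d$ does occur.
\end{remark}

\begin{remark}[Small degrees]
Some lower bound on $d$ is necessary. Let $d$ be odd, and let $Q$ be block diagonal with blocks $J-\I$ of size $d+1$, where $J$ is the matrix of ones. Since $(J-\I)^2\equiv\I\pmod 2$, every signing of a block has odd determinant. Its norm is at most $d$, so $s_n(Q\circ\Xi)\ge d^{-d}$ for all signs. This is much larger than $\sqrt d/n$ when $d\log d\le\frac12\log n$. We do not claim that the exponent $2/3$ is optimal.
\end{remark}

As in \cite{RVupper}, our proofs use upper bounds on distances as lower bounds on the rows of the inverse. Lemma \ref{lem:dist} adapts an averaging argument from the proof of \cite[Theorem 1.3]{LTT}. That paper then uses Nguyen's lower bounds on intermediate singular values \cite{Nguyen}, which fail for general supports. We compare instead the kernel projection of a submatrix with its resolvent. This proves \eqref{eq:main} for $t\ge Cn/d$, and it suffices for Theorem \ref{thm:dense}.

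For smaller $t$, let $N$ be the number of singular values not exceeding $t\sqrt d/n$. We show that $N$ has mean at least $ct$ under each of the tilted measures $e^{-\lambda N}\PP/\E e^{-\lambda N}$, $0\le\lambda\le1$, and integrate in $\lambda$ as in Herbst's argument. Lower bounds on mean eigenvalue counts are known for random Schr\"odinger operators as reverse Wegner estimates; see \cite{HM}. Here we must show that a sum of signs falls into a short interval with sufficiently \emph{large} probability. This requires delocalized coefficients, and it is the source of the restriction on $d$. As in \cite{ESY}, delocalization is obtained from diagonal entries of a resolvent.

\subsection{Organization}
Section \ref{sec:prelim} collects resolvent identities and estimates for Rademacher vectors. Section \ref{sec:large} treats the range $t\ge Cn/d$ and proves Theorem \ref{thm:dense}. Section \ref{sec:small} contains the estimates under the tilted measures, and Section \ref{sec:proof} proves Theorem \ref{thm:sparse}.

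\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Let $[n]=\{1,\dots,n\}$. For a square matrix $Z$, the principal submatrix indexed by $W$ is $Z[W]$. The symbol $\preceq$ denotes the positive semidefinite order, and $\|\cdot\|$ is the operator norm. Positive constants $C,c$ may change from line to line and may depend on $\kappa$, unless they are called absolute.

\begin{definition}
Let $1\le d\le n$ and $\kappa\in(0,1]$. A matrix $Q\in\{0,1\}^{n\times n}$ is \emph{$(d,\kappa)$-bounded} if its row and column sums are at most $d$ and it has at least $\kappa nd$ ones. It is \emph{$(d,\kappa)$-regular} if its row and column sums lie in $[\kappa d,d]$.
\end{definition}

The second property implies the first, and both are preserved by transposition. From now on, $Q$ is a deterministic $(d,\kappa)$-bounded matrix and $A=Q\circ\Xi$. The rows of $A$, written as column vectors, are $X_1,\dots,X_n$. Put
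\[
\cR_i=\{j:Q_{ij}=1\},\qquad \cC_j=\{i:Q_{ij}=1\},\qquad \tr_iZ=\sum_{j\in\cR_i}Z_{jj}.
\]
For a fixed $Z\succeq0$,
\begin{equation}\label{eq:trace}
\E X_i^TZX_i=\tr_iZ,\qquad \sum_{i=1}^n\tr_iZ\le d\tr Z .
\end{equation}
We use several times that a random variable $\zeta\in[0,1]$ satisfies
\begin{equation}\label{eq:reverse}
\E\zeta\ge\kappa/2\quad\Longrightarrow\quad\PP(\zeta\ge\kappa/4)\ge\kappa/4 .
\end{equation}

\subsection{Resolvents of submatrices}
For $U\subset[n]$, let $A_U$ be $A$ with the rows in $U$ \emph{deleted}. For $h>0$, define
\[
S_U=S_U(h)=h^2(A_U^TA_U+h^2\I)^{-1},\qquad G_U=G_U(h)=(A_UA_U^T+h^2\I)^{-1}.
\]
The matrix $S_U$ is $n\times n$ and satisfies $0\prec S_U\preceq\I$. The matrix $G_U$ is indexed by $[n]\setminus U$.

\begin{lemma}\label{lem:res}
Let $U,W\subset[n]$ be disjoint.
\begin{enumerate}
\item If $i\notin U$ and $S=S_{U\cup\{i\}}$, then
\[
S_U=S-\frac{SX_iX_i^TS}{h^2+X_i^TSX_i}.
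\]
Consequently, $S_{U\cup W}-S_U$ is positive semidefinite and has trace at most $|W|$.
\item The inverse of $G_U[W]$ has entries $h^2\delta_{ik}+X_i^TS_{U\cup W}X_k$, where $i,k\in W$.
\item Let $Y$ be the $j$-th column of $A_U$, let $B$ be $A_U$ without this column, and let $\Gamma=(BB^T+h^2\I)^{-1}$. Then $\Gamma\succeq G_U$ and $(S_U)_{jj}=(1+Y^T\Gamma Y)^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The identity in (i) is the Sherman--Morrison formula. The subtracted matrix has trace at most $1$, because $S^2\preceq S$. Part (ii) follows from the Schur complement formula and the identity
\[
\I-F^T(FF^T+h^2\I)^{-1}F=h^2(F^TF+h^2\I)^{-1},
\]
applied to $F=A_{U\cup W}$. The same computation for $A_U^T$ gives the formula in (iii). Finally, $\Gamma\succeq G_U$ because $A_UA_U^T=BB^T+YY^T$.
\end{proof}

\subsection{Concentration}

\begin{lemma}\label{lem:quad}
Let $\xi$ be a Rademacher vector and let $Z\succeq0$.
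\begin{enumerate}
\item We have $\E(\xi^TZ\xi)^2\le3(\tr Z)^2$ and $\PP(\xi^TZ\xi\ge\frac12\tr Z)\ge\frac1{12}$.
\item If $Z\preceq\I$ and $\sigma\ge\tr Z$, then $\PP(|\xi^TZ\xi-\tr Z|\ge\sigma/8)\le2e^{-c\sigma}$, where $c$ is absolute.
\end{enumerate}
\end{lemma}

\begin{proof}
The second moment equals $(\tr Z)^2+2\sum_{j\ne k}Z_{jk}^2$, and the Paley--Zygmund inequality gives the rest of (i). The Hanson--Wright inequality \cite{RVHW} states that
\[
\PP(|\xi^TZ\xi-\tr Z|\ge y)\le2\exp\big(-c\min\{y^2/\tr Z^2,\ y/\|Z\|\}\big),\qquad y>0.
\]
It gives (ii), since $\tr Z^2\le\sigma$.
\end{proof}

\subsection{A lower bound on small ball probabilities}
The next lemma keeps a linear form small while a quadratic form in the orthogonal directions stays large. Its proof uses the classical smoothing by the Fej\'er kernel.

\begin{lemma}\label{lem:slab}
There is an absolute constant $c_0\in(0,1/10]$ with the following property. Let $v$ be a unit vector, let $Z\succeq0$ satisfy $Zv=0$, and let $0<w\le c_0$. Assume that $\sum_{j:|v_j|>w}v_j^2\le c_0$. Then a Rademacher vector $\xi$ satisfies
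\[
\PP\big(|\langle\xi,v\rangle|\le w/c_0\ \text{ and }\ \xi^TZ\xi\ge c_0\tr Z\big)\ge c_0w .
\]
\end{lemma}

\begin{proof}
All constants $C$ in this proof are absolute and do not depend on $c_0$. The assumptions give $\max_jv_j^2\le c_0$. If $Z=0$, replace it by $\I-vv^T$. We may thus assume $\tr Z=1$. Write $x=\langle\xi,v\rangle$ and $q=\xi^TZ\xi$.

Partition the coordinates into two sets $F_1,F_2$ so that, in each set, the coordinates with $|v_j|\le w$ have sum of squares at least $1/3$. Condition on the signs at the coordinates with $|v_j|>w$ and apply the Berry--Esseen theorem. It shows that each sum $\sum_{j\in F_l}\xi_jv_j$ lies in a given interval of length $w$ with probability at most $Cw$. Let $q_l$ be the quadratic form of $Z[F_l]$ in the signs on $F_l$. Then $q\le2q_1+2q_2$ and $\E q_l^2\le3$. Since $q_l$ is independent of the signs on the other set,
\begin{equation}\label{eq:interval}
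\E(1+q^2)\one_{\{x\in I\}}\le Cw\qquad\text{for every interval $I$ of length $w$.}
\end{equation}

Next, independence of the signs gives
\[
g(\theta):=\E\,qe^{\mathrm i\theta x}=\prod_l\cos(\theta v_l)-\sum_{j\ne k}Z_{jk}\sin(\theta v_j)\sin(\theta v_k)\prod_{l\ne j,k}\cos(\theta v_l).
\]
We have $\sum_{j,k}|Z_{jk}v_jv_k|\le(\sum_j\sqrt{Z_{jj}}|v_j|)^2\le1$. After any two coordinates are removed, those with $|v_l|\le w$ still have sum of squares at least $1/2$. Since $|\cos y|\le e^{-y^2/2}$ for $|y|\le1$, we obtain
\[
|g(\theta)|\le(1+\theta^2)e^{-\theta^2/4},\qquad|\theta|\le1/w .
\]
Now fix $R$ and let $|\theta|\le R$. Each product of cosines equals $e^{-\theta^2/2}+O_R(c_0)$, and $\sin(\theta v_j)=\theta v_j(1+O_R(c_0))$. The condition $Zv=0$ gives
\[
\Big|\sum_{j\ne k}Z_{jk}v_jv_k\Big|=\sum_jZ_{jj}v_j^2\le c_0 .
\]
Hence $g(\theta)=e^{-\theta^2/2}+O_R(c_0)$ on $[-R,R]$.

Let $\psi(y)=\int_{-1}^1(1-|\theta|)e^{\mathrm i\theta y}\,d\theta$, so that $0\le\psi(y)\le\min\{1,4/y^2\}$. Choosing $R$ large and then $c_0$ small, we get
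\[
\E\,q\psi(x/w)=w\int_{-1/w}^{1/w}(1-w|\theta|)g(\theta)\,d\theta\ge w .
\]
On the other hand, summing \eqref{eq:interval} over consecutive intervals gives
\[
\E(1+q^2)\psi(x/w)\le Cw,\qquad \E(1+q^2)\psi(x/w)\one_{\{|x|>w/c_0\}}\le Cc_0w .
\]
So the events $\{q<c_0\}$ and $\{|x|>w/c_0\}$ each contribute at most $Cc_0w$ to $\E\,q\psi(x/w)$. If $\cE$ is the event in the statement, the Cauchy--Schwarz inequality yields
\[
w\le2Cc_0w+\big(Cw\,\PP(\cE)\big)^{1/2}.
\]
This proves the lemma when $c_0$ is small enough.
\end{proof}

\section{Distance estimates and proof of Theorem \ref{thm:dense}}\label{sec:large}

In this section we prove the following estimate, which holds for every $d$.

\begin{proposition}\label{prop:large}
There are $C_1\ge1$ and $c>0$, depending only on $\kappa$, such that for every $(d,\kappa)$-bounded $Q$ and every $s\ge C_1/\sqrt d$,
\[
\PP(s_n(A)>s)\le\exp(-cns^2).
\]
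\end{proposition}

\subsection{Distance estimates}
Let $k\le n/2$ be an integer with $x:=kd/n\ge1$. Let $P_U$ be the orthogonal projection onto $\ker A_U$. It depends only on the rows outside $U$.

We average over the $k$-element sets $U\subset[n]$ in the following way. If every outcome in an event $\cE$ belongs to the event $\cE_U$ for at least a fraction $\kappa/8$ of these sets, then
\begin{equation}\label{eq:average}
\PP(\cE)\le(8/\kappa)\max_U\PP(\cE_U).
\end{equation}

\begin{lemma}\label{lem:kernel}
If $A$ is invertible, then all but at most a fraction $\kappa/8$ of the $k$-element sets $U$ satisfy $\sum_{i\in U}\tr_iP_U\le24kx/\kappa$.
\end{lemma}

\begin{proof}
Choose $U$ uniformly, choose $i\in U$ uniformly, and put $U'=U\setminus\{i\}$. The projection $P_{U'}$ has rank $k-1$, and $P_U-P_{U'}$ is a projection of rank one. Given $U'$, the index $i$ is uniform on a set of size at least $n/2$. By \eqref{eq:trace}, the mean of $\tr_iP_U$ is at most $1+2kd/n\le3x$. So the sum in the statement has mean at most $3kx$, and Markov's inequality applies.
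\end{proof}

Put $K=192/\kappa^2$. Call a column of $A$ \emph{distant} if its squared distance to the span of the other columns is at least $Kx$. Define distant rows in the same way.

\begin{lemma}\label{lem:dist}
The probability that $A$ is invertible and has at least $\kappa n/2$ distant columns is at most $Ce^{-ckx}$.
\end{lemma}

\begin{proof}
By transposition, it suffices to prove this for rows. Fix an invertible $A$ with at least $\kappa n/2$ distant rows. By \eqref{eq:reverse}, at least a fraction $\kappa/4$ of the sets $U$ contain $\kappa k/4$ or more distant rows. A distant row $i\in U$ satisfies $X_i^TP_UX_i\ge Kx$. Put $\sigma=24kx/\kappa$. By Lemma \ref{lem:kernel}, the event
\[
\cE_U=\Big\{\sum_{i\in U}\tr_iP_U\le\sigma,\quad\sum_{i\in U}X_i^TP_UX_i\ge2\sigma\Big\}
\]
holds for at least a fraction $\kappa/8$ of the sets $U$.

Now fix $U$ and condition on the rows outside $U$. The second sum is a quadratic form in independent signs, whose matrix is block diagonal with blocks $P_U[\cR_i]$. Lemma \ref{lem:quad}(ii) gives $\PP(\cE_U)\le2e^{-c\sigma}$. We conclude by \eqref{eq:average}.
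\end{proof}

\subsection{The subgaussian tail}

\begin{proof}[Proof of Proposition \ref{prop:large}]
The columns of $A$ have norm at most $\sqrt d$, so we may assume $s\le\sqrt d$. Choose $\varepsilon=\varepsilon(\kappa)\le1/2$ with $24\varepsilon^2/\kappa\le\kappa/(32K)$. Let $C_1\ge2/\varepsilon$, and set $k=\lfloor\varepsilon sn/\sqrt d\rfloor$ and $x=kd/n$. Then
\[
k\le n/2,\qquad x\ge1,\qquad \varepsilon^2ns^2/4\le kx\le\varepsilon^2ns^2 .
\]
All resolvents in this proof are taken at $h=s$. Let $\cE$ be the event that $s_n(A)>s$ and fewer than $\kappa n/2$ columns are distant. By Lemma \ref{lem:dist}, it remains to bound $\PP(\cE)$.

Fix $A\in\cE$. Since $A^TA\succeq s^2\I$, we have $S_U\succeq S_\emptyset\succeq\frac{s^2}2(A^TA)^{-1}$. The $j$-th diagonal entry of $(A^TA)^{-1}$ is the inverse squared distance from column $j$ to the span of the others. Hence $(S_U)_{jj}\ge s^2/(2Kx)$ whenever column $j$ is not distant. Such columns contain at least $\kappa nd/2$ ones of $Q$. By \eqref{eq:reverse}, for at least a fraction $\kappa/4$ of the sets $U$, the rows in $U$ contain at least $\kappa kd/4$ of these ones. Combining this with Lemma \ref{lem:kernel} and the choice of $\varepsilon$, we see that at least a fraction $\kappa/8$ of the sets $U$ satisfy
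\begin{equation}\label{eq:means}
\sigma_U:=\sum_{i\in U}\tr_iS_U\ge\frac{\kappa ns^2}{8K},\qquad\sum_{i\in U}\tr_iP_U\le\frac{\sigma_U}4 .
\end{equation}

Next let $i\in U$ and $U'=U\setminus\{i\}$. As a principal submatrix of $AA^T$, the matrix $A_{U'}A_{U'}^T$ dominates $s^2\I$. Thus $G_{U'}\succeq\frac12(A_{U'}A_{U'}^T)^{-1}$. Comparing the $(i,i)$ entries and using Lemma \ref{lem:res}(ii) gives $s^2+X_i^TS_UX_i\le2X_i^TP_UX_i$. Therefore, for every $U$,
\begin{equation}\label{eq:forms}
\sum_{i\in U}X_i^TS_UX_i\le2\sum_{i\in U}X_i^TP_UX_i .
\end{equation}

Let $\cE_U$ be the event that \eqref{eq:means} and \eqref{eq:forms} hold. The rows outside $U$ determine whether \eqref{eq:means} holds. On $\cE_U$, one of the two sums in \eqref{eq:forms} differs from its conditional mean by at least $\sigma_U/8$, since otherwise $7\sigma_U/8\le3\sigma_U/4$. By Lemma \ref{lem:quad}(ii), $\PP(\cE_U)\le4e^{-cns^2}$. Now \eqref{eq:average} and Lemma \ref{lem:dist} give $\PP(s_n(A)>s)\le Ce^{-cns^2}$. As $ns^2\ge C_1^2$, the factor $C$ is absorbed by increasing $C_1$ and halving $c$.
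\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
The matrix $Q$ is $(n,p)$-bounded. Proposition \ref{prop:large} with $s=t/\sqrt n$ gives the first claim for $t\ge C_1$. For $t<C_1$ the claim is trivial once $c_p$ is small. The second claim follows by conditioning on the support of $M_n$ and taking $t=\sqrt p/\varepsilon^2$.
\end{proof}

\section{Row deletion and delocalization estimates}\label{sec:small}

In this section and the next, $n\ge2$ and $Q$ is $(d,\kappa)$-regular. For $s>0$, write
\[
t=\frac{sn}{\sqrt d},\qquad\tau=s\sqrt d=\frac{td}n,\qquad\Lambda=\log^2n,\qquad N=\#\{k:s_k(A)\le s\}.
\]
We prepare the proof of the following proposition, which is completed in Section \ref{sec:proof}.

\begin{proposition}\label{prop:small}
There are $C_2,c>0$, depending only on $\kappa$, such that
\begin{equation}\label{eq:range}
t\ge C_2\qquad\text{and}\qquad C_2\Lambda/\sqrt d\le\tau\le1
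\end{equation}
imply $\E e^{-N}\le e^{-ct}$.
\end{proposition}

Assume \eqref{eq:range}. Since $n\ge d\ge C_2^2\Lambda^2$, we may take $d$ and $n$ larger than any given constant. In particular, $d\ge64$, $\Lambda\ge4$, $s\le1$, and $t\le n/d\le n/2$. Resolvents are now taken at
\[
h=s/100,
\]
unless another argument is shown.

\subsection{The tilted measure}
Fix $\lambda\in[0,1]$. Under $\PP_\lambda$, the matrix $A$ has density $e^{-\lambda N}/\E e^{-\lambda N}$ with respect to its original law, and $(i_1,\dots,i_n)$ is an independent uniform ordering of $[n]$. We write $\E_\lambda$ for the expectation. By interlacing, $N$ takes at most two consecutive values when a single row or column varies. This gives the following property.

\begin{enumerate}[label=(D)]
\item Under $\PP_\lambda$, the signs in any one row or column, given all other entries and the ordering, have density between $e^{-1}$ and $e$ with respect to the uniform distribution.
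\end{enumerate}

We delete the rows in the order $i_1,i_2,\dots$, and put $U_r=\{i_1,\dots,i_r\}$. Let $\Pi_r$ be the spectral projection of $A_{U_r}^TA_{U_r}$ for the interval $[0,s^2]$. To step $r$ we attach
\[
T_r=S_{U_r}[\cR_{i_r}],\qquad m_r=\tr T_r,\qquad\beta_r=\tr_{i_r}S_{U_{r-1}},\qquad\ell_r=\tr_{i_r}\Pi_{r-1}.
\]
Let $\cF_r$ be generated by the ordering and by all rows other than row $i_r$. Then $T_r$ is $\cF_r$-measurable, $0\prec T_r\preceq\I$, and $0<m_r\le d$. If $\xi$ denotes the vector of signs of row $i_r$, Lemma \ref{lem:res}(i) gives
\begin{equation}\label{eq:beta}
\beta_r=m_r-\frac{\xi^TT_r^2\xi}{h^2+\xi^TT_r\xi},\qquad m_r-\|T_r\|\le\beta_r\le m_r .
\end{equation}
By interlacing, $\Pi_{r-1}$ has rank at most $N+r-1$. Given $A$ and $U_{r-1}$, the index $i_r$ is uniform outside $U_{r-1}$. Hence \eqref{eq:trace} yields
\begin{equation}\label{eq:ell}
\E_\lambda\ell_r\le\frac{2d}n(\E_\lambda N+r),\qquad r\le n/2 .
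\end{equation}
A lower bound on $\E_\lambda\ell_r$ at an early step will therefore give a lower bound on $\E_\lambda N$.

\subsection{Row deletion}

\begin{definition}
Step $r$ is \emph{sharp} if $h^2+\tr_{i_r}(S_{U_r}-S_{U_r}^2)\le m_r/32$.
\end{definition}

This event belongs to $\cF_r$. At a sharp step, the resolvent can be compared with the spectral projection.

\begin{lemma}\label{lem:sharp}
\begin{enumerate}
\item If step $r$ is sharp, then $\ell_r\ge\beta_r-m_r/8$.
\item With an absolute constant $C$, we have $\sum_{r=1}^n\PP_\lambda(\text{step $r$ is not sharp})\le C\,\E_\lambda N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $S=S_{U_r}$, $X=X_{i_r}$, and $f(u)=h^2/(u+h^2)$.

(i) For $u\ge0$,
\[
f(u)\le\one_{\{u\le s^2\}}+\frac{2h^2}{s^2}\cdot\frac{s^2}{u+s^2},\qquad
\frac{s^2}{u+s^2}\le f(u)+\frac{s^2}{h^2}\big(f(u)-f(u)^2\big).
\]
Together with $S_{U_{r-1}}(s)\preceq S_{U_r}(s)$, these inequalities give
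\[
S_{U_{r-1}}\preceq\Pi_{r-1}+2\cdot10^{-4}S+2(S-S^2).
\]
Applying $\tr_{i_r}$ proves (i).

(ii) Let $\varphi=\max\{f-f(s^2),0\}$ and $\Phi_r=\tr\varphi(A_{U_r}^TA_{U_r})$. Then $\Phi_0\le N$, $\Phi_n=n\varphi(0)$, and $\varphi(0)\ge1-10^{-4}$. The eigenvalues at consecutive steps interlace, and both $\varphi$ and $f-\varphi$ are nonnegative and nonincreasing. Hence $\Phi_r-\Phi_{r-1}\le\varphi(0)$, and also
\[
\Phi_r-\Phi_{r-1}\le\tr(S_{U_r}-S_{U_{r-1}})=1-y_r,\qquad
y_r:=\frac{h^2+X^T(S-S^2)X}{h^2+X^TSX}.
\]
It follows that
\begin{equation}\label{eq:telescope}
\sum_{r=1}^n\max\{y_r-10^{-4},0\}\le\sum_{r=1}^n\big(\varphi(0)-\Phi_r+\Phi_{r-1}\big)=\Phi_0\le N .
\end{equation}
Condition on $\cF_r$ and suppose that step $r$ is not sharp. For uniform signs, Lemma \ref{lem:quad}(i) and Markov's inequality show that
\[
h^2+X^T(S-S^2)X\ge m_r/64\qquad\text{and}\qquad X^TS^2X\le24m_r
\]
hold together with probability at least $\frac1{12}-\frac1{24}=\frac1{24}$. These inequalities imply $y_r\ge1/1537$, so $y_r-10^{-4}\ge1/2000$. By (D), their conditional probability under $\PP_\lambda$ is at least $1/(24e)$. Taking expectations in \eqref{eq:telescope} proves (ii).
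\end{proof}

\begin{lemma}\label{lem:tail}
Assume $\E_\lambda N\le t$. Then $\PP_\lambda(m_r\ge u)\le C\sqrt{\tau/u}$ for all $r\le t$ and $u\ge4$.
\end{lemma}

\begin{proof}
We may assume $u\le d$. The probability $\PP_\lambda(m_k\ge u)$ is nondecreasing in $k$. Indeed, $m_{k+1}\ge\tr_{i_{k+1}}S_{U_{k+1}\setminus\{i_1\}}$, and the right-hand side has the same law as $m_k$.

Let $q=\lceil t\sqrt{u/\tau}\,\rceil$. Then $2t\le q\le2t\sqrt{u/\tau}\le2n/\sqrt d$, so $r+q\le n/2$. If step $k$ is sharp and $m_k\ge u$, then \eqref{eq:beta} and Lemma \ref{lem:sharp}(i) give $\ell_k\ge\frac78m_k-1\ge u/2$. For $r<k\le r+q$, Markov's inequality and \eqref{eq:ell} therefore give
\[
\PP_\lambda(m_r\ge u)\le\PP_\lambda(m_k\ge u)\le\PP_\lambda(\text{step $k$ is not sharp})+\frac{8dq}{nu}.
\]
Average over these $q$ values of $k$ and use Lemma \ref{lem:sharp}(ii). The result is at most $Ct/q+8dq/(nu)\le C\sqrt{\tau/u}$.
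\end{proof}

\subsection{Delocalization}
We now bound the diagonal entries of $T_r$. The first lemma does this for a column that meets many rows of small local trace.

\begin{lemma}\label{lem:deloc}
Fix $U\subset[n]$, and let $D_j(u)=\#\{k\in\cC_j\setminus U:\tr_kS_U\le u\}$. There is an absolute constant $C_3\ge1$ such that, with $\PP_\lambda$-probability at least $1-1/n$,
\begin{equation}\label{eq:deloc}
D_j(u)\,(S_{U\cup\{i\}})_{jj}\le C_3(u+\Lambda)\qquad\text{for all }i\notin U,\ j\in[n],\ u\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $L=4\lceil C\log n\rceil$, where $C$ is a large absolute constant. We first define two events.

By Lemma \ref{lem:quad}(ii), property (D), and a union bound over at most $n^{L+2}$ pairs, the following holds with probability at least $1-1/(2n)$. For every $W\subset[n]\setminus U$ with $|W|=L+1$ and every $k\in W$,
\begin{equation}\label{eq:E1}
X_k^TS_{U\cup W}X_k\le2(\tr_kS_{U\cup W}+C'\Lambda).
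\end{equation}
Here $C'$ is a sufficiently large absolute constant.

For $i\notin U$ and $j\in[n]$, let $Y$ and $\Gamma$ be as in Lemma \ref{lem:res}(iii), for the matrix $A_{U\cup\{i\}}$. Let $H=\Gamma[\cC_j\setminus(U\cup\{i\})]$, and let $\Delta$ be the sum of the eigenvalues of $H$ other than the $L/4$ largest. Neither $H$ nor $\Delta$ depends on column $j$. If $\Delta>0$, define $Z=\min\{LH/(4\Delta),1\}$ by functional calculus. Then $\tr Z\ge L/4$: either the $L/4$ largest eigenvalues of $Z$ equal $1$, or the remaining ones are not truncated and sum to $L/4$. Also $H\succeq(4\Delta/L)Z$. By Lemma \ref{lem:quad}(ii), property (D), and a union bound, with probability at least $1-1/(2n)$,
\begin{equation}\label{eq:E2}
Y^T\Gamma Y\ge\Delta/2\qquad\text{for all $i\notin U$ and $j\in[n]$.}
\end{equation}

Assume \eqref{eq:E1} and \eqref{eq:E2}. Fix $i,j,u$, and put $D=D_j(u)$. If $D\le4L$, then \eqref{eq:deloc} follows from $S_{U\cup\{i\}}\preceq\I$. Otherwise, among the indices other than $i$ counted by $D_j(u)$, we can choose at least $D/(2L)$ disjoint sets $V$ of size $L$. For each of them, Lemma \ref{lem:res} and \eqref{eq:E1} give
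\[
\tr\big(H[V]^{-1}\big)\le\tr\big(G_{U\cup\{i\}}[V]^{-1}\big)=\sum_{k\in V}\big(h^2+X_k^TS_{U\cup\{i\}\cup V}X_k\big)\le L\gamma,
\]
where $\gamma=1+2(u+L+1+C'\Lambda)$. Hence at least $L/2$ eigenvalues of $H[V]$ are at least $1/(2\gamma)$.

Write $H=H_1+H_2$, where $H_1$ is the spectral part belonging to the $L/4$ largest eigenvalues. Then $H_2\succeq0$ and $\tr H_2=\Delta$. By Weyl's inequality, $H_2[V]$ has at least $L/4$ eigenvalues of size at least $1/(2\gamma)$. Summing the traces over the disjoint sets $V$ gives
\[
\Delta\ge\frac D{2L}\cdot\frac L{8\gamma}=\frac D{16\gamma}.
\]
By Lemma \ref{lem:res}(iii) and \eqref{eq:E2}, $(S_{U\cup\{i\}})_{jj}\le2/\Delta\le32\gamma/D$. This proves \eqref{eq:deloc}.
\end{proof}

\begin{definition}
Let $a\in(0,1)$. Step $r$ is \emph{$a$-peaked} if $a\tau\le m_r\le2$ and the diagonal entries of $T_r$ that exceed $a\tau^2/m_r$ have sum greater than $am_r$.
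\end{definition}

This event also belongs to $\cF_r$.

\begin{lemma}\label{lem:peak}
Assume $\E_\lambda N\le t$ and $r\le t$. There is $C_{a,\kappa}$, depending only on $a$ and $\kappa$, such that
\[
\PP_\lambda(\text{step $r$ is $a$-peaked})\le\frac1n+\frac{C_{a,\kappa}\Lambda}{\tau\sqrt d}.
\]
\end{lemma}

\begin{proof}
We may assume that $\tau\sqrt d/\Lambda$ is large in terms of $a$ and $\kappa$, since otherwise the bound is trivial. Put $U=U_{r-1}$, and let $\mathcal D$ be the event \eqref{eq:deloc} for this set. As $U$ is independent of $A$, we have $\PP_\lambda(\mathcal D)\ge1-1/n$.

Let $x\in\{1,\frac12,\frac14,\dots\}$ satisfy $x\ge a\tau/2$, and set
\[
\theta=\frac{a\tau^2}{2x},\qquad u=\frac{\kappa d\theta}{4C_3}.
\]
Then $a\tau^2/2\le\theta\le1$, so $4\le\Lambda\le u\le d$.

Call row $k$ \emph{heavy} if $k\in U$ or $\tr_kS_U>u$. By \eqref{eq:beta} and Lemma \ref{lem:tail}, the expected number of heavy rows is at most
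\[
t+n\,\PP_\lambda(\beta_r>u)\le Cn\sqrt{\tau/u},
\]
where we used $t/n=\tau/d\le\sqrt{\tau/u}$. Call column $j$ \emph{bad} if at least half of the rows in $\cC_j$ are heavy. A bad column meets at least $\kappa d/2$ heavy rows, and each row meets at most $d$ columns. So the expected number of bad columns is also at most $Cn\sqrt{\tau/u}$.

Suppose that $\mathcal D$ holds. If column $j$ is not bad, then $D_j(u)\ge\kappa d/2$, and \eqref{eq:deloc} gives $(S_{U\cup\{i\}})_{jj}\le\theta$ for every $i\notin U$. For a bad column, we use \eqref{eq:deloc} with $2$ in place of $u$ to get
\[
\sum_{i\in\cC_j\setminus U:\ \tr_iS_U\le2}(S_{U\cup\{i\}})_{jj}\le C_3(2+\Lambda).
\]
Let $\Sigma_x$ be the sum of the diagonal entries of $T_r$ that exceed $\theta$. Note that $m_r\le2$ implies $\tr_{i_r}S_U\le2$. Averaging first over $i_r$, which is uniform on at least $n/2$ indices given $A$ and $U$, we obtain
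\[
\E_\lambda\big[\Sigma_x\one_{\mathcal D}\one_{\{m_r\le2\}}\big]\le C\Lambda\sqrt{\frac\tau u}\le C_{a,\kappa}\Lambda\sqrt{\frac x{\tau d}} .
\]
If step $r$ is $a$-peaked, then $x\le m_r\le2x$ for one of our values of $x$, and for that value $\Sigma_x>ax$. By Markov's inequality, the probability that $\mathcal D$ holds and step $r$ is $a$-peaked is at most
\[
\sum_x\frac{C_{a,\kappa}\Lambda}{\sqrt{x\tau d}}\le\frac{C'_{a,\kappa}\Lambda}{\tau\sqrt d}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:sparse}}\label{sec:proof}

We keep the notation of Section \ref{sec:small}, and set
\[
\rho_r=h^2+m_r-\|T_r\| .
\]
Apart from the term $h^2$, this is the trace of $T_r$ with its largest eigenvalue removed. The last ingredient is a lower bound on $m_r\rho_r$, which comes from the symmetry between rows and columns.

\begin{lemma}\label{lem:symmetry}
There is $a_1\in(0,1)$, depending only on $\kappa$, such that after possibly replacing $Q$ by $Q^T$,
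\[
\PP_\lambda(m_r\rho_r\ge a_1\tau^2)\ge\kappa/8\qquad\text{for every }r\in[n].
\]
\end{lemma}

\begin{proof}
Let $\alpha_i=h^2(G_\emptyset)_{ii}$ and $b_j=(S_\emptyset)_{jj}$. Transposing $A$ exchanges these two families and preserves $N$. Each pair $(i,j)$ with $Q_{ij}=1$ satisfies $b_j\ge\alpha_i$ or $\alpha_i\ge b_j$. We may therefore assume that the expected number of pairs of the first kind, under $\PP_\lambda$, is at least $\kappa nd/2$.

By \eqref{eq:reverse}, with probability at least $\kappa/4$ the row $i=i_r$ contains at least $\kappa d/4$ such pairs. In that case, by Lemma \ref{lem:res}(ii),
\[
\tr_iS_\emptyset\ge\frac{\kappa d}4\,\alpha_i=\frac{\kappa dh^2}{4(h^2+X_i^TS_{\{i\}}X_i)} .
\]
Since $S_U$ increases with $U$, it follows that
\begin{equation}\label{eq:good}
\PP_\lambda\Big(\beta_r(h^2+\xi^TT_r\xi)\ge\kappa dh^2/4\Big)\ge\kappa/4 .
\end{equation}
The variable $\beta_r(h^2+\xi^TT_r\xi)$ is nonnegative. By \eqref{eq:beta} and (D), its conditional mean given $\cF_r$ is at most
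\[
e\,(m_rh^2+m_r^2-\tr T_r^2)\le e\,(m_rh^2+m_r^2-\|T_r\|^2)\le2e\,m_r\rho_r .
\]
Recall that $dh^2=10^{-4}\tau^2$, and take $a_1=10^{-7}\kappa^2$. On $\{m_r\rho_r<a_1\tau^2\}$, Markov's inequality shows that the event in \eqref{eq:good} has conditional probability at most $\kappa/8$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:small}]
We show that there is $\varepsilon=\varepsilon(\kappa)\in(0,1/4)$ such that
\begin{equation}\label{eq:goal}
\E_\lambda N\ge\varepsilon t\qquad\text{for every }\lambda\in[0,1].
\end{equation}
This suffices, because $\log\E e^{-N}=-\int_0^1\E_\lambda N\,d\lambda$.

Fix $\lambda$ and suppose that $\E_\lambda N<\varepsilon t$. Transposition does not change $\E_\lambda N$, so we may assume the conclusion of Lemma \ref{lem:symmetry}. Take $C_2\ge\varepsilon^{-1/2}$. By Lemma \ref{lem:sharp}(ii), there is an index
\[
r\le\lceil\sqrt\varepsilon\,t\rceil\le2\sqrt\varepsilon\,t\le t
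\]
such that step $r$ is sharp with probability at least $1-C\sqrt\varepsilon$. For this index, \eqref{eq:ell} gives
\begin{equation}\label{eq:upper}
\E_\lambda\ell_r\le6\sqrt\varepsilon\,\tau .
\end{equation}

Let $a=c_0^4a_1/2$, with $c_0$ from Lemma \ref{lem:slab}. Let $\Omega\in\cF_r$ be the event that step $r$ is sharp, is not $a$-peaked, and satisfies $m_r\rho_r\ge a_1\tau^2$. Lemmas \ref{lem:peak} and \ref{lem:symmetry} give
\[
\PP_\lambda(\Omega)\ge\frac\kappa8-C\sqrt\varepsilon-\frac1n-\frac{C_{a,\kappa}}{C_2}\ge\frac\kappa{16},
\]
provided that $\varepsilon$ is small and $C_2$ is large. We claim that
\begin{equation}\label{eq:claim}
m_r\,\PP_\lambda(\beta_r\ge m_r/4\mid\cF_r)\ge c_1\tau\quad\text{on }\Omega,\qquad\text{where }c_1=c_0^3\sqrt{a_1}/e .
\end{equation}

Condition on $\cF_r$, assume $\Omega$, and drop the subscript $r$. Sharpness gives $h^2\le m$, so $\rho\le2m$ and
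\begin{equation}\label{eq:mlower}
m\ge\sqrt{a_1/2}\;\tau .
\end{equation}
Put $\omega=\|T\|$. If $\omega\le m/2$, then $\beta\ge m/2$ for all signs by \eqref{eq:beta}, and \eqref{eq:claim} follows from \eqref{eq:mlower}.

Suppose now that $\omega>m/2$. Then $a\tau\le m\le2$. Write $T=\omega vv^T+Z$, where $v$ is a unit eigenvector, $Z\succeq0$, $Zv=0$, and $\tr Z=m-\omega$. Let $x=\langle\xi,v\rangle$ and $q=\xi^TZ\xi$. Since $\xi^TZ^2\xi\le(m-\omega)q$, formula \eqref{eq:beta} gives
\begin{equation}\label{eq:ratio}
\beta\ge\omega-\frac{\omega^2x^2}{h^2+q+\omega x^2}=\frac{\omega(h^2+q)}{h^2+q+\omega x^2}.
\end{equation}
We apply Lemma \ref{lem:slab} with $w=c_0^2\sqrt{a_1}\,\tau/m$. By \eqref{eq:mlower}, $w\le c_0$. If $|v_j|>w$, then
\[
T_{jj}\ge\omega v_j^2>mw^2/2=a\tau^2/m .
\]
As the step is not $a$-peaked, it follows that $\sum_{j:|v_j|>w}v_j^2\le am/\omega\le2a\le c_0$. Lemma \ref{lem:slab} and (D) now show that, with conditional probability at least $c_0w/e$, we have $|x|\le w/c_0$ and $q\ge c_0(m-\omega)$. On this event,
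\[
\omega x^2\le\frac{c_0^2a_1\tau^2}m\le c_0^2\rho\le h^2+q .
\]
So \eqref{eq:ratio} gives $\beta\ge\omega/2\ge m/4$. Since $mc_0w/e=c_1\tau$, this proves \eqref{eq:claim}.

We always have $\ell_r\ge0$. By Lemma \ref{lem:sharp}(i), $\ell_r\ge m_r/8$ on $\Omega\cap\{\beta_r\ge m_r/4\}$. Therefore
\[
\E_\lambda\ell_r\ge\frac{c_1\tau}8\,\PP_\lambda(\Omega)\ge\frac{\kappa c_1}{128}\,\tau .
\]
The constant $c_1$ does not depend on $\varepsilon$, so this contradicts \eqref{eq:upper} when $\varepsilon$ is small enough. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Let $C=C_1C_2$, with the constants from Propositions \ref{prop:large} and \ref{prop:small}. Put $s=t\sqrt d/n$ and $\tau=td/n$, so that the exponent in \eqref{eq:main} is $-ct(1+\tau)$. For $t\le C$ the estimate is trivial when $c$ is small. The condition $d\ge n^{2/3}\log^{4/3}n$ is equivalent to $nd^{-3/2}\Lambda\le1$. For both assertions it therefore suffices to consider
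\[
t\ge C\max\{1,\ nd^{-3/2}\Lambda\},
\]
that is, $t\ge C$ and $\tau\ge C\Lambda/\sqrt d$.

If $\tau\ge C_1$, then Proposition \ref{prop:large} gives
\[
\PP(s_n(A)>s)\le e^{-ct\tau}\le e^{-ct(1+\tau)/2}.
\]
If $\tau<C_1$, then \eqref{eq:range} holds with $s/C_1$ in place of $s$. Let $N$ count the singular values not exceeding $s/C_1$. By Proposition \ref{prop:small},
\[
\PP(s_n(A)>s)\le\PP(N=0)\le\E e^{-N}\le e^{-ct/C_1}.
\]
Since $1+\tau\le2C_1$ in this case, \eqref{eq:main} follows after decreasing $c$.
\end{proof}

\end{document}
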